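# Linking against noisy neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The language Cajal, of Velez-Ginorio, Amin, Kording and Zdancewic, compiles discrete programs to linear neurons. Its correctness theorem covers linking against exact encodings of values, which trained networks do not produce. We ask how far that theorem can be extended, by Cajal's compiler or by any other. For a program of sensitivity $s$, with inputs of any types, Cajal's compiler tolerates input noise $\Theta(1/s)$. No compiler to linear neurons, of any width, tolerates more than $O(1/\sqrt s)$. For every boolean program, the least factor by which small noise must grow is exactly its spectral sensitivity. The optimum also composes exactly: for subprograms on disjoint inputs, separate compilation with two neurons per wire matches every whole-program compilation. This gives a compiler that is optimal at every noise level for all read-once formulas of threshold, XOR and NOT gates. For read-once AND/OR formulas on $n$ inputs, correct answers are possible exactly when the noise is below $1/\sqrt n$. Finally, tolerating constant noise requires giving up linearity: $\Theta(\log s)$ copies of each boolean input are necessary and sufficient.

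## 1 Introduction

A compiled program is useful inside a neural network only if it can read what the rest of the network writes. This paper determines how confident the rest of the network must be.

Cajal [1] compiles $\mathsf{tt}$ to $(1,0)$, $\mathsf{ff}$ to $(0,1)$, and an open program to a multilinear map. Its linking theorem applies when every input is a compiled value. The authors point out that a network might supply $(1.3,\,4.7)$ instead, and they suggest that a less exact theorem might cover such inputs [1, §4.3].

Consider that vector. Its larger entry says $\mathsf{ff}$. If we pass it to all $n$ inputs of a disjunction, Cajal's neurons return
$$(6^n-4.7^n,\ 4.7^n).$$
For $n=3$ this is about $(112.2,\,103.8)$. Every input says false and the output says true.

We could compile the same program differently. On inputs $(a_i,b_i)$, return
$$\Big(\frac1{\sqrt n}\sum_i a_i\prod_{j\ne i}b_j,\ \ \prod_j b_j\Big),$$
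plus a tiny multiple of Cajal's output. This map is still multilinear. On all nonnegative inputs at least as confident as $(1.3,4.7)$, in either direction, its larger entry is right up to $n=13$. For $n=14$, no multilinear map is right on all these inputs. The example illustrates a general limit:

> *Changing the compiler can improve its tolerance to noise by a square root, and by no more.*

Our contributions are:

▷ We extend Cajal's linking theorem to noisy inputs of every type, and prove the square-root limit for every compiler (Section 4.2).

▷ We prove that optimal compilation is compositional, and that every noise model for a boolean reduces to a single number (Section 4.3).

▷ We construct compilations that are optimal at small noise for every boolean program, and at all noise levels for read-once formulas (Section 4.4).

▷ We determine how much duplication of variables is needed to escape the limit (Section 4.5).

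## 2 Noisy neurons

A vector represents the boolean $v$ with *noise* $t$ if it lies in
$$C_v(t)=\{\,c\,([\![v]\!]+r[\![\neg v]\!]) : c>0,\ 0\le r\le t\,\}.$$
Noise bounds the odds of the wrong answer, and it ignores scale. For example, $(1.3,4.7)$ represents $\mathsf{ff}$ with noise $0.277$. A softmax with confidence $90\%$ has noise $1/9$. When $t<1$, the larger entry identifies $v$.

Let $f$ be a nonconstant boolean function of $n$ inputs, and let $\mathbf t\in[0,1)^n$. A multilinear map $M:(\mathbb R^2)^n\to\mathbb R^2$ *implements* $f$ with input noise $\mathbf t$ and output noise $u$ if
$$M\big(C_{x_1}(t_1),\dots,C_{x_n}(t_n)\big)\subseteq C_{f(x)}(u)\qquad\text{for all }x\in\{\mathsf{tt},\mathsf{ff}\}^n.$$
The *best output noise* $\Phi_f(\mathbf t)$ is the infimum of the achievable $u<1$. It is $1$ if there are none. We write $\Phi_f(t)$ when every $t_i=t$.

There are only finitely many inputs to check. Write $M[x]=M([\![x_1]\!],\dots,[\![x_n]\!])$. Let $x^S$ be $x$ with the positions in $S$ flipped, let $x^i=x^{\{i\}}$, and let $t^S=\prod_{i\in S}t_i$. The *corner* $(x,T)$ puts full noise on the positions in $T$ and none elsewhere. Its output is
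$$\sum_{S\subseteq T}t^S\,M[x^S]. \tag{1}$$
Every output is a positive combination of corner outputs, and $C_v(u)$ is closed under such combinations. So checking corners suffices.

It follows that $\Phi_f(\mathbf t)<1$ exactly when some multilinear map always has its larger entry in the right place. Given such a map, add a large multiple of $\prod_i(a_i+b_i)$ to both entries to make every corner output positive. Thus $\Phi_f<1$ also describes correctness under the readout in the classification experiments of [1].

## 3 Sensitive programs

Fix a Cajal program $x_1{:}\tau_1,\dots,x_n{:}\tau_n\vdash e:\mathbb 2$, where $\mathbb 2$ is the type of booleans. We use two facts from [1, §4].

▷ On closed values $v_1,\dots,v_n$, the program evaluates to a boolean $F(v)$, and its compiled map satisfies $[\![e]\!]([\![v_1]\!],\dots,[\![v_n]\!])=[\![F(v)]\!]$.

▷ The map $[\![e]\!]$ is linear in each variable separately.

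We assume $F$ is not constant. Position $i$ is *sensitive* at $v$ if replacing $v_i$ by some other value changes $F(v)$. The *sensitivity* $s$ is the largest number of positions sensitive at one $v$.

A program is *boolean* if every $\tau_i$ is $\mathbb 2$. Every boolean function $f$ has such a program, which branches on each variable in turn. Define a symmetric matrix $G_f(\mathbf t)$ indexed by inputs. Its $(x,x^i)$ entry is $t_i$ when $f(x)\ne f(x^i)$, and all other entries are zero. Let $\lambda_f(\mathbf t)$ be its largest eigenvalue. The number $\lambda(f)=\lambda_f(1,\dots,1)$ is the *spectral sensitivity* [3]. It satisfies $\sqrt s\le\lambda(f)\le s$.

For example, the graph of an $n$-input OR is a star, so $s=n$ and $\lambda=\sqrt n$. The graph of "if $x$ then $y$ else $z$" is two paths on four vertices, so $s=2$ and $\lambda$ is the golden ratio.

## 4 Cajal with noise

### 4.1 Defining

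A lower bound should not depend on how a compiler works. We therefore let a *compilation* of $e$ be any encoding $\langle v\rangle$ of the closed values of each input type in a real vector space, together with any multilinear map $M$ from those spaces to $\mathbb R^2$. It is *exact* if $M(\langle v_1\rangle,\dots,\langle v_n\rangle)=[\![F(v)]\!]$ for all $v$. Cajal's compilation is exact.

At a general type, a noisy input is a value mixed with other closed values:
$$y_i=\langle v_i\rangle+\sum_j r_{ij}\langle v_{ij}\rangle,\qquad r_{ij}\ge0,\quad\sum_j r_{ij}\le t,$$
where the sum is finite and $0<t<1$. The compilation has output noise $u$ if $M(y_1,\dots,y_n)\in C_{F(v)}(u)$ for all such inputs. For boolean programs this reduces to Section 2, by composing each input with $(a,b)\mapsto a\langle\mathsf{tt}\rangle+b\langle\mathsf{ff}\rangle$.

### 4.2 Bounding

We begin with the linking theorem for Cajal's own compiler.

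**Theorem 1 (Exact compilers amplify noise by the sensitivity).** *At input noise $t$, every exact compilation has output noise $(1+t)^s-1$. This is sharp for every monotone boolean program. If an exact compilation has output noise $u<1$, then*
$$\frac{u}{1-u^2}\ge s\,t.$$

*Outline of Proof.* An exact compilation returns the distribution of the answer when inputs are replaced at random. If the replacements happen one at a time, at most $s$ of them can change the answer at any moment. The lower bound uses Lemma 1 below. Details are in Appendix A.2.

To do better, a compiler must give up exactness. It can give up very little: the maps we build in Section 4.4 send exact inputs to positive multiples of the right value. The next theorem limits what any compiler can gain.

**Theorem 2 (No compiler beats the square root).** *If any compilation has output noise $u<1$ at input noise $t$, then*
$$\frac{u}{1-u^2}\ge\sqrt s\;t.$$
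*If $M$ implements a boolean function $f$ with input noise $\mathbf t$ and output noise $u<1$, then $u/(1-u^2)\ge\lambda_f(\mathbf t)$. If $f$ is monotone, then $u\ge\lambda_f(\mathbf t)$.*

*Outline of Proof.* A compilation can make an input more robust by giving its output a larger weight. But that weight then leaks into neighboring inputs with the opposite answer. The following lemma measures the leak.

**Lemma 1 (Output noise bounds neighboring weights).** *Let $M$ implement $f$ with input noise $\mathbf t$ and output noise $u<1$. Let $w(x)>0$ be the entry of $M[x]$ that stands for $f(x)$. Then, for every $x$,*
$$\sum_{i\text{ sensitive at }x}t_i\,w(x^i)\le\frac{u}{1-u^2}\,w(x).$$

The difficulty is that the higher-order terms of (1) might repair the damage done by the first-order terms. They cannot, because the derivative of the output along a sensitive position is itself the output on a noisy input with the opposite answer. Details are in Appendices A.1 and A.3.

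To compare the theorems, ask for output noise $1/2$. Cajal tolerates $t=0.4/s$ and fails above $2/(3s)$. Every compiler fails above $2/(3\sqrt s)$.

### 4.3 Composing

A subprogram could pass along many neurons describing its uncertainty. A linked network could use a redundant code, or make errors that are not mixtures. We now show that each of these situations is equivalent to two neurons with a single noise level.

A *signal* is a pair $K=(K_{\mathsf{tt}},K_{\mathsf{ff}})$ of nonempty compact sets in a finite-dimensional real space $V$. The set $K_v$ contains the vectors that may be supplied when $v$ is meant. A *decoder* with noise $u$ is a linear map $L:V\to\mathbb R^2$ with $L(K_v)\subseteq C_v(u)$ for both $v$. Let $\nu(K)$ be the infimum of the achievable $u<1$, or $1$ if there are none.

Signals $K^1,\dots,K^n$ combine into a signal $f(K^1,\dots,K^n)$. Its set for $v$ is
$$\{\,y_1\otimes\dots\otimes y_n:\ y_i\in K^i_{x_i}\text{ for some }x\text{ with }f(x)=v\,\}.$$
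Its decoders are exactly the multilinear maps that compute $f$ from these signals.

**Theorem 3 (Optimal linking is compositional).** *If every $\nu(K^i)<1$, then*
$$\nu\big(f(K^1,\dots,K^n)\big)=\Phi_f\big(\nu(K^1),\dots,\nu(K^n)\big).$$
*In particular, let $f=g(h_1,\dots,h_m)$, where the $h_j$ are nonconstant, have disjoint inputs, and satisfy $\Phi_{h_j}(\mathbf t_j)<1$. Then*
$$\Phi_f(\mathbf t_1,\dots,\mathbf t_m)=\Phi_g\big(\Phi_{h_1}(\mathbf t_1),\dots,\Phi_{h_m}(\mathbf t_m)\big).$$

*Outline of Proof.* One inequality comes from decoding each signal first. The other needs a map in the reverse direction, with the same noise. Write $\operatorname{cone}(K_v)$ for the set of nonempty finite sums of positive multiples of elements of $K_v$.

**Lemma 2 (Every signal contains two noisy neurons).** *If $\nu=\nu(K)<1$, there is a linear map $E:\mathbb R^2\to V$ with $E(C_v(\nu))\subseteq\operatorname{cone}(K_v)$ for both $v$.*

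The map $E$ is the dual certificate that no better decoder exists. Details are in Appendix A.4.

For example, suppose a network has no softmax, and each of its two outputs is within $\delta<1/2$ of the intended value. Put $\sigma=\delta/(1-\delta)$. The invertible map $(a,b)\mapsto(a+\sigma b,\ b+\sigma a)$ carries the two cones of this signal onto the sets $C_v(2\sigma/(1+\sigma^2))$. So our results on $\Phi_f$ apply with $t=2\sigma/(1+\sigma^2)$.

### 4.4 Compiling

We now match the lower bound. For small noise this is possible for every boolean program.

**Theorem 4 (Spectral sensitivity is the least amplification).** *For every nonconstant boolean function $f$,*
$$\lim_{t\to0^+}\frac{\Phi_f(t)}{t}=\lambda(f).$$

*Outline of Proof.* Set $M[x]=w(x)[\![f(x)]\!]$, with positive weights that spread the leak of Lemma 1 evenly. Details are in Appendix A.5.

For larger noise, the higher-order terms of (1) matter. Consider conjunction. Cajal's rule is
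$$(a_1a_2,\ \ b_1a_2+a_1b_2+b_1b_2).$$
The last term only hurts when both inputs are true, and either middle term already detects a false input. So we shrink the last term and reweight the others:
$$\Big(a_1a_2,\ \ \frac{t_1\,b_1a_2+t_2\,a_1b_2}{\sqrt{t_1^2+t_2^2}}+\eta\,b_1b_2\Big),\qquad\eta>0\text{ small}.$$
As $\eta\to0$, the weighted odds $b_i/a_i$ add like resistances in series.

The idea extends to the threshold gate $\mathrm{Th}_k$, which tests whether at least $k$ of its $m$ inputs are true, for $1\le k\le m$.

**Theorem 5 (Optimal gates).** *Let all input noises lie in $(0,1)$.*

*(a) For every threshold gate, $\Phi_{\mathrm{Th}_k}(\mathbf t)=\min\{1,\lambda_{\mathrm{Th}_k}(\mathbf t)\}$. For AND and OR, the eigenvalue is $\sqrt{t_1^2+\dots+t_m^2}$.*

*(b) $\Phi_{\mathrm{NOT}}(t)=t$ and $\Phi_{\mathrm{XOR}}(t_1,t_2)=(t_1+t_2)/(1+t_1t_2)$.*

*Outline of Proof.* For (a), we weight the inputs having $k$ or $k-1$ true positions by the top eigenvector of $G_{\mathrm{Th}_k}(\mathbf t)$. The polynomial with the level-$k$ weights as coefficients has no zero when all its variables lie in the upper half-plane. This forces the output odds to be monotone in every input. At the resulting worst cases, the eigenvector equation gives exactly $\lambda$. Details are in Appendices A.6 and A.7.

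A formula is *read-once* if each variable occurs at one leaf. To compile it, label each leaf with $t$. Then work upward, labelling each gate with the value that Theorem 5 assigns to its children's labels.

**Corollary 6 (The compiler is optimal for read-once formulas).** *Let $f$ be a read-once formula of threshold, XOR and NOT gates. If some label reaches $1$, then $\Phi_f(t)=1$. Otherwise $\Phi_f(t)$ is the root label, and gate-by-gate compilation with two neurons per wire comes arbitrarily close to it. Without XOR gates,*
$$\Phi_f(t)=\min\{1,\lambda(f)\,t\}.$$
*For every read-once AND/OR/NOT formula on $n$ inputs, whatever its shape,*
$$\Phi_f(t)=\min\{1,\sqrt n\;t\}.$$

The proof is in Appendix A.8. With binary gates, the compiled map uses $O(n)$ arithmetic operations.

### 4.5 Duplicating

Suppose a compiler may use each input vector $d$ times, so that its output is homogeneous of degree $d$ in each input. Linear typing forbids this for $d>1$. Copying a boolean with a conditional is no substitute, since that is still a linear map.

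**Theorem 7 (Constant noise needs logarithmically many copies).** *For $0<t<1$ there is a number $Z_d(t)$, independent of $f$, such that the best output noise with $d$ copies is exactly $\Phi_f(Z_d(t))$. It satisfies*
$$(t/4)^d\le Z_d(t)\le t^d.$$
*For fixed $t$, the fewest copies giving output noise $1/2$ is $\Theta(\log s)$, uniformly over boolean programs with $s\ge2$.*

*Outline of Proof.* The $d$ copies of an input form one signal, so Theorem 3 reduces the question to a single input. Chebyshev's inequality then limits how sharply a polynomial can separate its two values. Details are in Appendix A.9.

## 5 Examples

### 5.1 Conditional classification

The classification experiments of [1] use equality, XOR, AND and OR on two inputs. The table gives exact output noises for these and for two larger programs. The last column gives the input noise below which the larger entry is always right.

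| Program | Cajal | Best | Noise limit: Cajal / best |
|---|---|---|---|
| equality, XOR | $2t/(1+t^2)$ | $2t/(1+t^2)$ | $1$ / $1$ |
| AND, OR | $2t+t^2$ | $\sqrt2\,t$ | $0.414$ / $0.707$ |
| OR of 100 | $(1+t)^{100}-1$ | $10\,t$ | $0.007$ / $0.1$ |
| majority of $2k-1$ | $(1+t)^k-1$ | $k\,t$ | $2^{1/k}-1$ / $k^{-1}$ |

Equality and XOR are special. If $f$ is the parity of a set of its inputs, or the negation of one, the difference of Cajal's two output entries is a product of factors $a_i\pm b_i$, up to sign. Its sign is therefore right for all $t<1$.

Every other $f$ has a two-dimensional face with an odd number of true points, since otherwise each $f(x)\oplus f(x^i)$ would be constant. That face is an AND up to negations. So no compilation of $f$ is always right at noise $1/\sqrt2$.

### 5.2 Hamming codes

Theorem 4 concerns small noise. At a fixed output noise, some programs allow almost no improvement even though $\lambda(f)=\sqrt s$.

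**Proposition 8 (The square root is not always available).** *Let $f$ test membership in the Hamming code of length $n=2^m-1\ge7$. Then $s=n$ and $\lambda(f)=\sqrt n$, but $\Phi_f(t)>1/2$ at $t=(\ln n)/n$.*

At this noise level, noisy codewords already resemble noisy non-codewords. The proof is in Appendix A.10.

## 6 Related Work

### 6.1 Compiler correctness

Patterson and Ahmed [4] compare compositional correctness theorems by the target code they allow us to link against. The theorem of Velez-Ginorio et al. [1] allows compiled values. Their sequel [2] adds iteration, and reports that linked vectors of large norm can destabilize training. Our noise concerns the direction of a linked vector. We know of no earlier determination of the best noise tolerance over all multilinear compilations.

### 6.2 Neurosymbolic programming

On boolean inputs, Cajal's map is the weighted model count used in systems such as DeepProbLog [5]. Verification [6] and conformal prediction [7] can bound the effect of uncertain neural outputs on a given neurosymbolic program. Those methods analyze a fixed interpretation of the program. We optimize over the interpretation.

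### 6.3 Boolean functions

Gopalan et al. [8, Lemma 15] show that flipping bits with probability $\delta\le1/2$ changes a function of sensitivity $s$ with probability at most $2\delta s$, from every starting point. The upper bound in Theorem 1 is a continuous-time form of their argument.

Spectral sensitivity underlies Huang's proof of the sensitivity conjecture [9]. Aaronson et al. [3] named it and showed that it multiplies under composition. Theorem 4 gives it an exact operational meaning, and Theorem 3 is a composition law at every noise level. Square-sum weights for read-once formulas, and their reading as resistor networks, are familiar in quantum query complexity [10, 11].

Robust polynomials [12, 13] are the closest model to ours. They tolerate constant noise by using high powers of individual variables, and their cost is total degree. Linear types instead fix the degree in each variable to one. Theorem 7 measures the distance between these models. Its logarithm is analogous to the one in lower bounds for noisy circuits [14].

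### 6.4 Cones and stable polynomials

Ignoring the scale of an output is a form of postselection. Hilbert's projective metric governs postselected conversion between pairs of states [15] and postselected hypothesis testing [16]. Lemma 2 is a duality statement of that kind for a pair of sets. The closure properties of stable polynomials in Appendix A.6, and their link to monotonicity, are standard [17]. We apply them to the top eigenvector of a threshold gate.

## 7 Discussion

Cajal's linking theorem extends to noisy inputs, with a tolerance set by the sensitivity of the program. Letting outputs carry a positive scale can improve that tolerance by a square root. Beyond that point, more neurons do not help, and one must leave linear neurons.

The results have limits. At a fixed noise level we know the optimum exactly for read-once formulas. For general programs we place it between the bounds of Theorems 1 and 2. Proposition 8 shows that spectral sensitivity alone cannot close this gap. We do not know whether it does so, up to constants, for monotone programs.

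At function types, our noisy inputs are mixtures of values, and other vectors are not covered. Finally, the theorems concern what linked neurons compute. We make no claim about how the reweighted gates affect training.

## A Proofs

### A.1 Lemma 1 (Output noise bounds neighboring weights)

Fix $x$ and let $T$ be its set of sensitive positions. By symmetry assume $f(x)=\mathsf{tt}$. For $\theta\in[0,1]$, give position $i$ the input $[\![x_i]\!]+\theta t_i[\![\neg x_i]\!]$ if $i\in T$, and $[\![x_i]\!]$ otherwise. The output is
$$(A(\theta),B(\theta))=\sum_{S\subseteq T}\theta^{|S|}t^S M[x^S].$$
Every $M[y]$ has nonnegative entries, so
$$B(1)\ge\sum_{i\in T}t_i\,w(x^i).$$

By the product rule, $(A'(\theta),B'(\theta))$ is a sum over $i\in T$. The $i$th term is $t_i$ times the output obtained by replacing input $i$ with $[\![\neg x_i]\!]$. The inputs then represent $x^i$ with noise at most $\mathbf t$, so that output lies in $C_{\mathsf{ff}}(u)$. Hence $A'\le uB'$.

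Integrating, and using $A(0)=w(x)$ and $B(0)\ge0$, gives $A(1)\le w(x)+uB(1)$. The output at $\theta=1$ lies in $C_{\mathsf{tt}}(u)$, so
$$B(1)\le uA(1)\le u\,w(x)+u^2B(1).$$
Thus $B(1)\le u\,w(x)/(1-u^2)$. ∎

### A.2 Theorem 1 (Exact compilers amplify noise by the sensitivity)

**Upper bound.** Every noisy input is a positive combination of vectors $\langle v_i\rangle+t\langle v_i'\rangle$, where $v_i'=v_i$ is allowed. By multilinearity, assume that each input has this form. By exactness, the output divided by $(1+t)^n$ is the distribution of $F$ when each $v_i$ is independently replaced by $v_i'$ with probability $t/(1+t)$.

Generate the replacements with independent exponential clocks of rate $1$, run for time $\ln(1+t)$. In every state, at most $s$ of the pending replacements would change $F$. So $F$ changes at rate at most $s$, and it never changes with probability at least $(1+t)^{-s}$. The odds of the wrong answer are at most $(1+t)^s-1$.

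**Sharpness.** Let $f$ be monotone and let $T$ be the sensitive positions of $x$. Flips in $T$ all go in the same direction, so
$$f(x^S)\ne f(x)\qquad\text{for every nonempty }S\subseteq T. \tag{2}$$
When $|T|=s$, the corner $(x,T)$ has odds exactly $(1+t)^s-1$.

**Lower bound.** Choose $v$ with $s$ sensitive positions, and a replacement $v_i'$ witnessing each. Fix the other inputs at $\langle v_j\rangle$. Compose each sensitive input with $(a,b)\mapsto a\langle v_i\rangle+b\langle v_i'\rangle$. The resulting map implements a boolean function $g$ of $s$ inputs, with input noise $t$ and output noise $u$. All $s$ positions of $g$ are sensitive at the all-true input. Exactness gives $w\equiv1$, so Lemma 1 gives $st\le u/(1-u^2)$. ∎

### A.3 Theorem 2 (No compiler beats the square root)

Let $G$ be a symmetric nonnegative matrix. If $w>0$ and $Gw\le cw$ entrywise, then the largest eigenvalue of $G$ is at most $c$. To see this, take the inner product with a nonnegative top eigenvector. Lemma 1 therefore gives $\lambda_f(\mathbf t)\le u/(1-u^2)$.

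For general types, use the function $g$ of A.2, whose construction did not need exactness. Its graph contains a star with $s$ edges, so $\lambda(g)\ge\sqrt s$.

Now let $f$ be monotone. Write $M[y]=(A_y,B_y)$. Define $\tilde w(y)=A_y-uB_y$ when $f(y)=\mathsf{tt}$, and $\tilde w(y)=B_y-uA_y$ otherwise. Then $\tilde w\ge(1-u^2)w>0$.

Let $f(x)=\mathsf{tt}$, with sensitive positions $T$. The functional $(A,B)\mapsto uA-B$ is nonnegative on the output (1). By (2), this says
$$\sum_{\emptyset\ne S\subseteq T}t^S\tilde w(x^S)\le uA_x-B_x\le u\,\tilde w(x). \tag{3}$$
The case $f(x)=\mathsf{ff}$ is symmetric. Keeping only the singletons gives $G_f(\mathbf t)\tilde w\le u\tilde w$, so $\lambda_f(\mathbf t)\le u$. ∎

We will also need a two-point form of (3).

**Lemma 3 (Linear maps cannot remove noise).** *Let $u<1$ and $r_0,r_1\ge0$. If $\alpha,\ \alpha+r_1\beta\in C_{\mathsf{tt}}(u)$ and $\beta,\ \beta+r_0\alpha\in C_{\mathsf{ff}}(u)$, then $u^2\ge r_0r_1$.*

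*Proof.* Put $P=\alpha_1-u\alpha_2>0$ and $Q=\beta_2-u\beta_1>0$. The condition on $\alpha+r_1\beta$ gives $r_1Q\le u\alpha_1-\alpha_2\le uP$. Symmetrically, $r_0P\le uQ$. Multiply the two inequalities. ∎

### A.4 Lemma 2 and Theorem 3 (Optimal linking is compositional)

**Proof of Lemma 2.** If $\nu=0$, let $E[\![v]\!]$ be any element of $K_v$. Suppose $0<\nu<1$, and consider the following strict inequalities in linear functionals $A,B$ on $V$:
$$B(y)>0,\quad \nu A(y)-B(y)>0\qquad(y\in K_{\mathsf{tt}}),$$
$$A(y)>0,\quad \nu B(y)-A(y)>0\qquad(y\in K_{\mathsf{ff}}).$$
By compactness, a solution would be a decoder with noise below $\nu$. So there is no solution.

The constraint vectors are $(0,y)$ and $(\nu y,-y)$ for $y\in K_{\mathsf{tt}}$, and $(y,0)$ and $(-y,\nu y)$ for $y\in K_{\mathsf{ff}}$. Their convex hull in $V\times V$ is compact. It contains $0$, since otherwise a separating functional would be a solution.

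Write $0$ as a convex combination of constraint vectors. For each of the four kinds, in the order listed, sum the weighted vectors $y$. This gives sums $\alpha,\alpha'$ from $K_{\mathsf{tt}}$ and $\beta,\beta'$ from $K_{\mathsf{ff}}$. They are not all empty, and
$$\alpha'=\alpha+\nu\beta',\qquad\beta'=\beta+\nu\alpha'. \tag{4}$$

Since $\nu<1$, there is a decoder $L$ with noise below $1$. It sends the two cones into disjoint sets of nonzero nonnegative vectors. So the cones are disjoint, and each of our four sums is zero only if it is empty.

If $\alpha=0$, then $\alpha'=\nu\beta'$. Disjointness forces $\alpha'=\beta'=0$, and then $\beta=0$, a contradiction. So $\alpha\ne0$, and likewise $\beta\ne0$. Applying $L$ to (4) shows that $\alpha'$ and $\beta'$ are also nonzero.

Define $E(a,b)=a\alpha+b\beta$. By (4),
$$E(1,0)=\alpha,\quad E(1,\nu)=(1-\nu^2)\alpha',\quad E(0,1)=\beta,\quad E(\nu,1)=(1-\nu^2)\beta'.$$
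The first two arguments generate $C_{\mathsf{tt}}(\nu)$, and the last two generate $C_{\mathsf{ff}}(\nu)$. ∎

**Proof of Theorem 3.** Put $\nu_i=\nu(K^i)$, and take maps $E_i$ from Lemma 2. Suppose $L$ decodes $f(K^1,\dots,K^n)$ with noise $u<1$. Expanding the sums in each cone shows that
$$M(y_1,\dots,y_n)=L(E_1y_1\otimes\dots\otimes E_ny_n)$$
implements $f$ with input noise $(\nu_i)$ and output noise $u$. This proves "$\ge$".

Conversely, let $M$ implement $f$ with input noise $(\nu_i)$ and output noise $u$, and let $u<u'<1$. Follow $M$ by $(A,B)\mapsto(A+\eta B,\ B+\eta A)$. For small $\eta>0$, this moves every corner output into the interior of the appropriate $C_v(u')$.

There are finitely many corners, and they vary continuously with the input noise. So for some $\delta>0$, the new map has output noise $u'$ at input noise $(\nu_i+\delta)$. Compose it with decoders for the $K^i$ of noise at most $\nu_i+\delta$. This proves "$\le$".

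For the second statement, let $N(t)$ be the signal with sets $\{[\![v]\!]+r[\![\neg v]\!]:0\le r\le t\}$. By definition, $\Phi_h(\mathbf t)=\nu(h(N(t_1),N(t_2),\dots))$. Apply the first statement to $g$ and the signals $h_j(N(\cdot),\dots,N(\cdot))$. Their combination under $g$ is the corresponding signal for $f$. ∎

### A.5 Theorem 4 (Spectral sensitivity is the least amplification)

Let $G=G_f(1,\dots,1)$ and $\mu>\lambda(f)$. The vector $w=\sum_{j\ge0}(G/\mu)^j\mathbf 1$ is positive and satisfies $Gw\le\mu w$. Define $M$ by $M[x]=w(x)[\![f(x)]\!]$.

At a corner $(x,T)$, the correct entry is at least $w(x)$. The wrong entry is at most $t\mu\,w(x)+O(t^2)$, where the constant depends only on $f$ and $w$. Letting $\mu$ decrease to $\lambda(f)$ gives $\limsup\Phi_f(t)/t\le\lambda(f)$. In particular $\Phi_f(t)\to0$, so Theorem 2 gives the matching lower bound. ∎

### A.6 Theorem 5(a) (Optimal threshold gates)

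The lower bound is Theorem 2. For the upper bound, assume $\lambda=\lambda_{\mathrm{Th}_k}(\mathbf t)<1$.

**The eigenvector.** Identify a vector indexed by subsets $S\subseteq\{1,\dots,m\}$ with the polynomial having those coefficients on the monomials $z^S=\prod_{i\in S}z_i$. Define
$$Dz^S=\sum_{i\in S}t_i\,z^{S\setminus i},\qquad Uz^S=\sum_{i\notin S}t_i\,z^{S\cup i}.$$
Thus $D=\sum_it_i\partial_i$, and $U$ is its transpose. The nonzero blocks of $G_{\mathrm{Th}_k}(\mathbf t)$ are $D$ and $U$ between degrees $k$ and $k-1$.

In degree $k$, the matrix $UD$ is positive semidefinite and entrywise nonnegative. It is irreducible, because any two $k$-sets are connected by exchanges. By Perron–Frobenius, its top eigenvalue $\lambda^2$ is simple and has an eigenvector $p$ with all coefficients positive. Put $q=Dp/\lambda$. All its coefficients in degree $k-1$ are positive, and
$$Dp=\lambda q,\qquad Uq=\lambda p. \tag{5}$$

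**The polynomial $p$ is stable.** Let $\mathbb H$ be the open upper half-plane. A polynomial is *stable* if it has no zero in $\mathbb H^m$. Let $h$ be stable, homogeneous of positive degree, and of degree at most one in each variable.

Fix $z\in\mathbb H^m$. If $\partial_ih(z)\ne0$, then $h$, as a function of $z_i$ alone, has a single root $r$, and $\operatorname{Im}r\le0$. So $\partial_ih/h=1/(z_i-r)$ has negative imaginary part. Euler's identity $\sum_iz_i\partial_ih=(\deg h)\,h$ shows that some $\partial_ih(z)$ is nonzero. Therefore
$$\operatorname{Im}(Dh/h)<0\quad\text{on }\mathbb H^m, \tag{6}$$
and $Dh$ is stable.

Let $h^*(z)=z_1\cdots z_m\,h(1/z_1,\dots,1/z_m)$, which complements every monomial. This operation preserves stability of homogeneous polynomials, including constants, because $z\mapsto-1/z$ preserves $\mathbb H$. Since $Uh=(D(h^*))^*$, the operator $U$ preserves stability in degree $k-1$.

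So every polynomial $(UD/\lambda^2)^j\,z_1\cdots z_k$ is stable. These converge to a positive multiple of $p$. Hurwitz's theorem says that a nonzero limit of stable polynomials of bounded degree is stable. Hence $p$ is stable.

**The odds are monotone.** Let $R=q/p$. By (5) and (6), $\operatorname{Im}R<0$ on $\mathbb H^m$. At a positive real point $z$, the function $R$ is analytic and real. By continuity, $\operatorname{Im}R(z+\mathrm i\delta e_j)\le0$ for small $\delta>0$, and so $\partial_jR(z)\le0$. Thus $R$ is nonincreasing in every variable on the positive orthant.

**The gate.** On inputs $(a_i,b_i)$, return
$$A=\sum_{|S|=k}p_S\prod_{i\in S}a_i\prod_{i\notin S}b_i,\qquad B=\sum_{|S|=k-1}q_S\prod_{i\in S}a_i\prod_{i\notin S}b_i.$$
First suppose all input entries are positive, and put $z_i=a_i/b_i$. Then $B/A=R(z)$. A true input has $z_i\ge1/t_i$, and a false input has $z_i\le t_i$.

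▷ **Case** at least $k$ inputs are true. Choose a set $S$ of $k$ true positions. Lower $z_i$ to $1/t_i$ on $S$, and let the other $z_i$ tend to $0$. This can only increase $R$, so by (5),
$$\frac BA\le\frac{\sum_{i\in S}t_i\,q_{S\setminus i}}{p_S}=\frac{(Uq)_S}{p_S}=\lambda.$$

▷ **Case** at most $k-1$ inputs are true. Choose a set $S$ of $k-1$ positions containing them. Raise $z_i$ to $t_i$ outside $S$, and let $z_i\to\infty$ on $S$. This can only increase $1/R$, so
$$\frac AB\le\frac{\sum_{i\notin S}t_i\,p_{S\cup i}}{q_S}=\frac{(Dp)_S}{q_S}=\lambda.$$

By continuity, the respective inequalities $B\le\lambda A$ and $A\le\lambda B$ also hold when some input entries vanish. So every output is zero or lies in the correct $C_v(\lambda)$.

**Removing zero outputs.** Add $\eta>0$ times the exact map. Suppose the output at a corner $(x,T)$ was zero. Then no $x^S$ with $S\subseteq T$ has $k$ or $k-1$ true positions. The numbers of true positions of these points form an interval, so $\mathrm{Th}_k$ is constant on them. The new output at this corner therefore has noise $0$. At each of the finitely many other corners, the new noise is at most $\lambda+o(1)$ as $\eta\to0$.

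Finally, for AND and OR the graph is a weighted star, whose eigenvalue is $\sqrt{\sum_it_i^2}$. ∎

### A.7 Theorem 5(b) (Optimal NOT and XOR)

Negating an input or an output only swaps two entries, so it does not change $\Phi$. The identity is a threshold gate with $\lambda=t$. This settles NOT.

Put $r=(t_1+t_2)/(1+t_1t_2)$. The exact map for XOR has corner noises $0,t_1,t_2$ and $r$, of which $r$ is the largest.

Conversely, let $M$ have output noise $u<1$. Let $\alpha$ and $\beta$ be the sums of $M[x]$ over the true and the false inputs. The fully noisy corners of the two true inputs sum to $(1+t_1t_2)(\alpha+r\beta)$. Those of the two false inputs sum to $(1+t_1t_2)(\beta+r\alpha)$. Lemma 3 gives $u\ge r$. ∎

### A.8 Corollary 6 (The compiler is optimal for read-once formulas)

By induction, Theorems 3 and 5 show that the label of a subformula $h$ is $\Phi_h(t)$ whenever all labels below it are less than $1$. Each subformula, or its negation, is a restriction of $f$. So if a label reaches $1$, then $\Phi_f(t)=1$.

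Otherwise, compile each gate for input noises slightly above its children's labels. The labels are continuous functions of their arguments, so the total slack can be made arbitrarily small.

Without XOR gates, the rules are homogeneous of degree one before capping at $1$. Labels also never decrease toward the root, since $\lambda_g(\mathbf t)\ge\max_it_i$ for a threshold gate $g$. So $\Phi_f(t)=\min\{1,ct\}$ for a constant $c$, and Theorem 4 gives $c=\lambda(f)$. With only AND, OR and NOT, squared labels add, so $c=\sqrt n$. ∎

### A.9 Theorem 7 (Constant noise needs logarithmically many copies)

Let $K_v=\{y^{\otimes d}:y\in N(t)_v\}$, and put $Z_d(t)=\nu(K)$. A decoder of $K$ is a pair $(A,B)$ of homogeneous polynomials of degree $d$ in $(a,b)$. The pair $(a^d,b^d)$ shows that $Z_d(t)\le t^d<1$. Compilations with $d$ copies are the decoders of $f(K,\dots,K)$. By Theorem 3, their best output noise is $\Phi_f(Z_d(t))$.

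Let $(A,B)$ decode $K$ with noise $u$. Put
$$m_A=\max_{0\le r\le t}A(1,r)>0,\qquad m_B=\max_{0\le r\le t}B(r,1)>0.$$
The polynomial $P(r)=B(1,r)$ has degree at most $d$, and $|P|\le um_A$ on $[0,t]$. Chebyshev's inequality says that a polynomial of degree at most $d$, bounded by $1$ on $[-1,1]$, has absolute value at most $T_d(y)\le(2y)^d$ at every $y\ge1$. Hence $|P(r)|\le um_A(4r/t)^d$ for $r\ge t$.

For $0<r\le t$, this gives
$$B(r,1)=r^dP(1/r)\le um_A(4/t)^d.$$
So $m_B\le u(4/t)^dm_A$, and symmetrically $m_A\le u(4/t)^dm_B$. Multiplying gives $u\ge(t/4)^d$.

By Theorem 2, output noise $1/2$ requires $\sqrt s\,(t/4)^d\le2/3$. By Theorem 1, applying the exact map to the vectors $(a_i^d,b_i^d)$ achieves it once $t^d\le0.4/s$. Both thresholds for $d$ are $\Theta(\log s)$. ∎

### A.10 Proposition 8 (The square root is not always available)

No two codewords are adjacent, and every other word is adjacent to exactly one codeword. So the graph of $f$ is a disjoint union of stars with $n$ edges. Thus $s=n$ and $\lambda(f)=\sqrt n$.

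Flip each bit independently with probability $t/(1+t)$. The syndrome of the flips is a sum of distinct nonzero vectors of $\mathbb F_2^m$. Each nontrivial character is $-1$ on exactly $(n+1)/2$ nonzero vectors, so its expectation on the syndrome is
$$\gamma=\Big(\frac{1-t}{1+t}\Big)^{(n+1)/2}.$$
By Fourier inversion, the syndrome is $0$ with probability $(1+n\gamma)/(n+1)$. It takes each other value with probability $(1-\gamma)/(n+1)$.

Let $M$ implement $f$ with output noise $u<1$. Let $\alpha$ and $\beta$ be the averages of $M[x]$ over codewords and over non-codewords. Flipping bits of a uniform codeword, or of a uniform non-codeword, gives a distribution that is uniform within each of the two classes. Averaging the fully noisy corners over each class therefore gives
$$\alpha+r_1\beta\in C_{\mathsf{tt}}(u),\qquad\beta+r_0\alpha\in C_{\mathsf{ff}}(u),$$
where
$$r_1=\frac{n(1-\gamma)}{1+n\gamma},\qquad r_0=\frac{1-\gamma}{n+\gamma}.$$

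At $t=(\ln n)/n$ we have $\gamma\le e^{-t(n+1)}\le1/n$. For $n\ge7$, Lemma 3 gives
$$u^2\ge r_0r_1\ge\frac{(n-1)^2}{2(n^2+1)}\ge0.36.$$
Hence $\Phi_f(t)\ge0.6$. ∎
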